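\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cT}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}

\begin{document}
\title{\bf Optimal Bandwidth Designs and Efficiency Bounds for Least Squares Bias Reduction under Polynomial Small Ball Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Birke and Greger reduce the bias of functional kernel estimators by regressing them on the bandwidth, and leave open how many bandwidths to use and where to place them. We study this for pointwise regression when the small ball probability behaves like $s^d$, $0<d<\infty$. We show that least squares extrapolation is always Taylor extrapolation from a random bandwidth. For fits of degree at most three, this gives a sharp lower bound for the asymptotic mean squared error over all bounded, nonincreasing, compactly supported kernels and all fixed bandwidth designs. For the linear fit, an example shows that designs changing with the sample size cannot beat the bound either. With the uniform kernel and degree at most three, the best design of $B$ bandwidths misses the bound by the exact order $B^{-(d+2)/(d+1)}$, which is attained by $h_i\propto i^{1/(d+1)}$. Finally, for degree $p\to\infty$, we construct monotone kernels for which $p+1$ bandwidths give minimax efficiency tending to one among all estimators. This last result assumes Gaussian errors and a bounded $(p+1)$th derivative of the mean response given the distance, and uses empirical kernel moments as regressors.
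\end{abstract}

\section{Introduction}
The accuracy of a kernel estimator is limited by its smoothing bias. A simple remedy is to compute the estimator for several bandwidths and to combine the results so that the leading bias term cancels. The combination multiplies both the variance and the remaining bias by constants which depend on the bandwidths. These two constants together decide how much is gained.

Such combinations go back to the generalised jackknife, see \cite{SS} and \cite{JF}. \cite{Cheng} obtain them by regressing local linear estimators on the squared bandwidth. \cite{OS} use polynomial fits of arbitrary degree for nearest neighbour estimators, and \cite{CB} adapt the method of \cite{Cheng} to derivatives. For functional covariates the kernel is one sided and the bias expansion starts at first order, see \cite{FMV}. \cite{BG} remove this term by a least squares line. They suggest placing the bandwidths near the support of a classical optimal design, observe that the assumptions of that theory fail here, and leave the optimal number and position of the bandwidths to future work. Design theory for correlated errors, as in \cite{SY} and \cite{DPZ}, does not settle the question, since it concerns the variance in a correctly specified model. Here the remaining bias matters as well.

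It is not obvious that the problem has a nontrivial answer. For a general higher order kernel, the bias constant can be made arbitrarily small at bounded variance, see \cite{Myn}. Classical optimality results avoid this by prescribing the number of sign changes, as in \cite{GMM} and \cite{GM}, or by admitting only local polynomial fits, as in \cite{CFM}. An extrapolated kernel can have any number of sign changes, so these results do not cover it. Another approach is to minimise the maximal risk. At a boundary point with bounded second derivative, \cite{Gao} finds the minimax linear estimator, and \cite{AK} compute the efficiency of local polynomials.

In this paper we determine what least squares extrapolation can achieve when the small ball probability is asymptotically a power. Section \ref{se:gen} shows that least squares weights have a hidden positivity, which is lost once there is a second regularisation parameter. In Section \ref{se:fda} we deduce a sharp lower bound for degrees up to three, which includes the estimator of \cite{BG}. The extremal equivalent kernel is the classical one. What is new is its optimality over all monotone pilot kernels and all designs, the design that approaches it, and the exact cost of using only $B$ bandwidths with the uniform kernel. We then show that the positivity costs nothing at high degree: with a suitable monotone kernel and Gaussian errors, the method approaches the minimax risk, including the constant. Section \ref{se:small} evaluates designs with two bandwidths. The longer proofs are in the appendix.

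\section{A general representation of the method}\label{se:gen}
\subsection{One regularisation parameter}
Throughout, $p\ge1$ is the degree of the fit and $k=p+1$. A \emph{design} is a vector $C$ with $0<C_1<\dots<C_B$ and $B\ge k$. Given estimators $\hat m_{h_i}$ at $h_i=C_ih$, the intercept of the least squares polynomial of degree $p$ is
\begin{equation}\label{eq:g}
\sum_{i=1}^Bg_i\hat m_{h_i},\qquad g^T=e_1^T(H^TH)^{-1}H^T,\qquad H=(C_i^j)_{1\le i\le B,\ 0\le j\le p}.
\end{equation}
The case $p=1$ is the reduction in $h$ of \cite{BG}. The vector $g$ is the only element of the column space of $H$ with $H^Tg=e_1$. It does not change when the design is rescaled.

Let
\[
\cT f(c)=\sum_{j=0}^p\frac{(-c)^j}{j!}f^{(j)}(c)
\]
be the value at zero of the Taylor polynomial of $f$ around $c$. The operator $\cT$ commutes with dilations, and $\cT c^z=a(z)c^z$ with $a(z)=\prod_{j=1}^p(1-z/j)$.

\begin{theo}\label{th:rep}
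For every design there is a random variable $T$ with values in $[C_1,C_B]$ such that
\[
\sum_{i=1}^Bg_if(C_i)=E[\cT f(T)]
\]
for all $p$ times continuously differentiable $f$. In particular, $(-1)^p\sum_ig_iC_i^k=E[T^k]>0$.
\end{theo}
Thus no design removes the next term of the bias, however large $B$ is.

\subsection{Two regularisation parameters}
\cite{BG} also regress on two parameters at once. In that case there is no comparable restriction.

\begin{prop}\label{pr:two}
Let $0<x_1<\dots<x_B$. Let $g\in\mathbb R^B$ satisfy $\sum g_i=1$ and $\sum g_ix_i=0$, and suppose that $g_i$ is not an affine function of $x_i$. Put $y_i=x_i+\varepsilon(g_i-\sum_lg_l^2)$. For small $\varepsilon>0$ we have $0<y_1<\dots<y_B$, and $g$ is the vector of intercept weights for the matrix $H$ with rows $(1,x_i,y_i)$.
\end{prop}
Indeed, $H$ has rank three, its column space contains $g$, and $H^Tg=e_1$.

For example, let $g$ be the weights of polynomial interpolation at $B\ge3$ points, evaluated at zero. They alternate in sign and so are not affine. Then $\sum_ig_ix_i^jy_i^l=O(\varepsilon)$ for all $1\le j+l\le B-1$, while $g$ does not depend on $\varepsilon$. With $x$ and $y$ in the roles of $h$ and $b^2$, both bias constants in Lemma 3.6 of \cite{BG} can therefore be made arbitrarily small with fixed weights. We restrict ourselves to one parameter from now on.

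\section{Application to Nonparametric Functional Regression}\label{se:fda}
Let $(Y_l,\cX_l)$, $l=1,\dots,n$, be independent copies of $(Y,\cX)$, where $\cX$ takes values in a separable Banach space and $Y=r(\cX)+\varepsilon$ with $E[\varepsilon|\cX]=0$. We estimate $r(\chi)$ at a fixed $\chi$. Write
\[
D=\|\cX-\chi\|,\qquad L(s)=P(D\le s),\qquad \varphi(s)=E[r(\cX)-r(\chi)\,|\,D=s].
\]
We use the following assumptions, all for $s\to0$.
\begin{itemize}
\item[$A_1$:] $L(s)\sim\kappa s^d$ for some $0<\kappa,d<\infty$.
\item[$A_1'$:] $L(s)=\kappa s^d(1+o(s^p))$ for some $0<\kappa,d<\infty$.
\item[$A_2$:] $\varphi(s)=\theta_1s+\dots+\theta_ps^p+\theta s^k+o(s^k)$ with $\theta\ne0$.
\item[$A_3$:] $Var(Y|D=s)\to\sigma^2\in(0,\infty)$.
\end{itemize}
In the notation of \cite{BG}, $A_1$ gives $\tau_{0,\chi}(s)=s^d$.

Let $\nu$ be the measure on $[0,\infty)$ with $\nu[0,u]=u^d$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\nu$ refer to $L^2(\nu)$. Put $m_j(f)=\int u^jf\dd\nu$. The class $\cK$ consists of all bounded, nonincreasing, compactly supported kernels $K\ge0$, normalised by $m_0(K)=1$. The pilot estimator is
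\[
\hat r_h=\frac{\sum_lY_lK(D_l/h)}{\sum_lK(D_l/h)},\qquad 0/0=0,
\]
and $\hat r_B=\sum_ig_i\hat r_{C_ih}$ is its bias reduced version.

We also consider a variant $\tilde r_B$ which does not need the rate in $A_1'$. It is obtained by replacing the entries of $H$ in (\ref{eq:g}) by the empirical kernel moments
\[
\tilde H_{ij}=\frac{\sum_lD_l^jK(D_l/h_i)}{\sum_lK(D_l/h_i)}.
\]
If $\tilde H$ does not have full rank, we put $\tilde r_B=0$.

With $K_c(u)=c^{-d}K(u/c)$, the equivalent kernel of both estimators is $W=\sum_ig_iK_{C_i}$. It satisfies
\begin{equation}\label{eq:mom}
m_0(W)=1,\qquad m_1(W)=\dots=m_p(W)=0.
\end{equation}
By Theorem \ref{th:rep}, its bias constant $\mu=(-1)^pm_k(W)$ equals $m_k(K)E[T^k]>0$, and $\langle W,f\rangle=\int K(u)E[\cT f(Tu)]\,\nu(\mathrm du)$. Taylor's theorem therefore gives
\begin{equation}\label{eq:def}
|\langle W,f\rangle-f(0)|\le\frac{\mu}{k!}\sup|f^{(k)}|.
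\end{equation}

\begin{prop}\label{pr:mse}
Fix $K\in\cK$ and a design, and let $h\to0$ and $nh^d\to\infty$. Under $A_1$, $A_2$ and $A_3$,
\[
E[(\tilde r_B-r(\chi))^2|D_1,\dots,D_n]=\Bigl(\theta^2\mu^2h^{2k}+\frac{\sigma^2\|W\|_\nu^2}{\kappa nh^d}\Bigr)(1+o_P(1)).
\]
Under $A_1'$, $A_2$ and $A_3$ the same holds for $\hat r_B$.
\end{prop}
Let $\gamma=2k/(2k+d)$ and $c_\gamma=\gamma^{-\gamma}(1-\gamma)^{\gamma-1}$. The minimum of the leading term over $h$ is
\[
R_n(J)=c_\gamma|\theta|^{2(1-\gamma)}\Bigl(\frac{\sigma^2J}{\kappa n}\Bigr)^{\gamma},\qquad J=J(K,C)=\|W\|_\nu^2\,\mu^{d/k}.
\]
So the sample size needed for a given accuracy is asymptotically proportional to $J$. This is our design criterion. It is invariant under rescaling of $C$.

\subsection{A Sharp Lower Bound}
Let $W_*$ be the unique function satisfying (\ref{eq:mom}) which is a polynomial of degree at most $k$ on $[0,1]$ and vanishes on $[1,\infty)$. It is the equivalent kernel of a local polynomial fit in $D$ with triangular weights. For $d=1$ it is the boundary kernel of \cite{CFM}. For $d=1/2$ and $u=x^2$ it gives the kernels of \cite{GMM}. With $(x)_j=x(x+1)\cdots(x+j-1)$, its constants are
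\begin{equation}\label{eq:star}
V_*=\|W_*\|_\nu^2=\gamma\,\frac{(d+1)_p(d+1)_k}{p!\,k!},\qquad \mu_*=\frac{(d)_{k+1}}{(d+k)_{k+1}},\qquad \Lambda_p=V_*\mu_*^{d/k}.
\end{equation}
In particular,
\[
\Lambda_1=\frac{2(d+1)^2(d+2)}{d+4}\Bigl(\frac{d(d+1)}{(d+3)(d+4)}\Bigr)^{d/2}.
\]

\begin{theo}\label{th:low}
Let $p\le3$. Then $J(K,C)\ge\Lambda_p$ for every $K\in\cK$ and every design. More precisely, if the design is scaled so that $\mu=\mu_*$, then
\[
J(K,C)\ge\Lambda_p\bigl(1+\|W-W_*\|_\nu^2/V_*\bigr).
\]
\end{theo}

Proposition \ref{pr:mse} keeps the design fixed. One might hope to do better with more and more bandwidths, with bandwidths of different orders, or with nearly coinciding ones, for which the weights are unbounded. The following example excludes this for the linear fit.

\begin{theo}\label{th:seq}
Let $p=1$ and let $K\in\cK$ have support $[0,1]$. Suppose that $L(s)=\kappa s^d$ on an interval $[0,s_0]$ with $0<L(s_0)<1$, that $r(x)=\theta\|x-\chi\|^2$ with $\theta\ne0$, and that $E[\varepsilon^2|\cX]=\sigma^2>0$. For each $n$ choose any number $B\ge2$ of deterministic bandwidths $h_1<\dots<h_B\le s_0$, subject only to $nh_1^d\to\infty$. Then
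\[
E[(\hat r_B-r(\chi))^2]\ge(1-o(1))\,R_n(\Lambda_1).
\]
For the uniform kernel, $\Lambda_1$ cannot be replaced by a larger number.
\end{theo}

\subsection{The Number and Position of the Bandwidths}
The next result shows that Theorem \ref{th:low} is sharp and how fast the bound can be approached.

\begin{theo}\label{th:B}
Let $p\le3$ and $K=1_{[0,1]}$. There are constants $0<c_1<c_2$, depending only on $p$ and $d$, such that for all $B\ge k$
\[
c_1B^{-\frac{d+2}{d+1}}\le\inf_{C_1<\dots<C_B}\frac{J(K,C)}{\Lambda_p}-1\le c_2B^{-\frac{d+2}{d+1}}.
\]
The upper bound holds for the design $C_i=(i/B)^{1/(d+1)}$.
\end{theo}
This design has a limiting density proportional to $c^d$, that is, to the small ball probability. It extends down to zero and does not cluster at finitely many points.

\begin{rem}\rm
The exponent comes from the equal weighting in the least squares fit. Suppose that the fit uses the points $C_i=i/B$ with weights $C_i^d$ instead. Then the Riemann sums in the proof have a polynomial integrand, and the same argument gives $J=\Lambda_p+O(B^{-2})$.

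\cite{BG} require $K'$ to be negative and bounded away from zero, which excludes the uniform kernel. However, the kernels proportional to $(1-\eta u)1_{[0,1]}(u)$, $0<\eta<1$, meet their assumptions, and for a fixed design $J$ is continuous at $\eta=0$. So $\Lambda_p$ is sharp in their class as well.
\end{rem}

\subsection{Fits of High Degree and Minimax Efficiency}
For large $p$ the bound $\Lambda_p$ no longer holds, and we can identify what replaces it.

\begin{theo}\label{th:high}
For fixed $d$ and $p\to\infty$,
\[
\inf_{K\in\cK,\ B,\ C}J(K,C)\sim\frac1{\Gamma(d+1)^2}\Bigl(\frac{2p^2}{\pi e}\Bigr)^d.
\]
The same holds if the infimum is restricted to $B=p+1$ equidistant bandwidths.
\end{theo}
By Stirling's formula $\Lambda_p\sim(p^2/4)^d/\Gamma(d+1)^2$. In the limit, extrapolation thus needs only the fraction $(8/(\pi e))^d$ of the sample required by the triangular local polynomial fit. This is about one half for $d=10$.

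No estimator can improve on this uniformly. Fix $\theta>0$ and $c_0\ge0$. Let $\mathcal F_k$ be the class of regression operators for which $\varphi\in C^k[0,\infty)$, $\varphi(0)=0$, $|\varphi^{(k)}|\le\theta k!$ and $Var(r(\cX)|D=s)\le c_0s$. For an estimator $\bar r$, which may use the whole curves, put
\[
\mathcal R_n(\bar r)=\sup_{r\in\mathcal F_k}E[(\bar r-r(\chi))^2|D_1,\dots,D_n].
\]

\begin{theo}\label{th:mm}
Assume $A_1$, and let $\varepsilon\sim\mathcal N(0,\sigma^2)$ be independent of $\cX$. For every $\eta>0$ there is $p_0=p_0(d,\eta)$ with the following property. For each $p\ge p_0$ there are a kernel $K\in\cK$, a design with $B=p+1$ and a sequence $h=h_n$ such that, with probability tending to one as $n\to\infty$,
\[
\mathcal R_n(\tilde r_B)\le(1+\eta)\inf_{\bar r}\mathcal R_n(\bar r).
\]
\end{theo}
The kernel is given by a Laplace transform in Section \ref{ap:high}. The main step of the construction is to prove that it is positive and decreasing.

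\section{Properties of Small Designs}\label{se:small}
Let $p=1$ and $C=(\rho,1)$, so that $g=(1,-\rho)/(1-\rho)$. For the uniform kernel and for the quadratic kernel $K(u)=\frac{d+2}2(1-u^2)_+$, direct integration gives
\begin{align*}
J_{\rm unif}&=\Bigl(\frac{\rho d}{d+2}\Bigr)^{d/2}\Bigl(1+\frac{\rho^{-d}-1}{(1-\rho)^2}\Bigr),\\
J_{\rm quad}&=\Bigl(\frac{\rho d}{d+4}\Bigr)^{d/2}\,\frac{d+2}{d+4}\cdot\frac{2\rho^{-d}-(d+4)\rho+2\rho^2+d\rho^3}{(1-\rho)^2}.
\end{align*}
Table \ref{tab} evaluates these asymptotic formulas.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|ccc|}
\hline
Kernel&$\rho$&$d=1$&$d=3$&$d=10$\\\hline
uniform&$9/11$&2.66&2.56&1.72\\
uniform&$0.28,\ 0.48,\ 0.73$&1.20&1.36&1.53\\\hline
quadratic&$9/11$&1.16&1.16&1.08\\
quadratic&$0.40,\ 0.58,\ 0.80$&1.05&1.07&1.08\\\hline
\end{tabular}
\caption{Relative sample size $J/\Lambda_1$. Where three values of $\rho$ are listed, they belong to the three values of $d$.}\label{tab}
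\end{table}

The last simulation of \cite{BG} uses a quadratic kernel, curves with three parameters, and bandwidths clustered at $0.9$ and $1.1$. The corresponding entry is $1.16$. Relative to this two point design, no kernel in $\cK$ and no design can save more than about $14\%$ of the sample asymptotically. Moving the two bandwidths further apart achieves more than half of this saving.

\begin{rem}\rm
With many bandwidths the quadratic kernel also approaches $\Lambda_1$. Comparison of moments with (\ref{eq:mellin}) below shows that $W_*=\int K_c\,\pi(\mathrm dc)$, where $\pi=(d+1)\{(d+2)c^d1_{[0,1]}\mathrm dc-\delta_1\}$. Cut the density off at $1-\eta$, and adjust the two coefficients so that the mass stays one and the first moment stays zero. The resulting measure $\pi_\eta$ is $1-\eta/2-c$ times a finite positive measure.

Take as design the $i/B$ quantiles of that positive measure, with ties slightly separated. The normal equations converge, and $c\mapsto K_c$ is continuous in $L^2(\nu)$ with norm $c^{-d/2}\|K\|_\nu$. Hence $W\to\int K_c\,\pi_\eta(\mathrm dc)$ as $B\to\infty$, and this tends to $W_*$ as $\eta\to0$.
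\end{rem}

\section{Concluding remarks}
Least squares extrapolation in one bandwidth is more rigid than an arbitrary linear combination of kernel estimators. This rigidity makes the design problem well posed and yields a sharp bound for degrees up to three. Its cost in minimax risk vanishes as the degree grows. All risk statements above concern a fixed point and a finite exponent $d$. Exponentially small ball probabilities, such as those of Brownian motion, are not covered. We have not determined the optimal constant for a fixed degree $p\ge4$, nor how to choose the design when $d$ is unknown.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem \ref{th:rep}}
For $I\subset\{1,\dots,B\}$ with $|I|=k$, let $H_I$ consist of the corresponding rows of $H$. By Cramer's rule and the Cauchy--Binet formula, the least squares polynomial is the average of the interpolating polynomials on the sets $I$, with weights proportional to $(\det H_I)^2$. This observation is due to Jacobi. Since the assertion is preserved under mixtures, it suffices to treat $B=k$.

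Let $U=\sum_it_iC_i$, where $(t_1,\dots,t_k)$ is uniform on the simplex. The Hermite--Genocchi formula says that the divided difference of a function $\psi$ at $C_1,\dots,C_k$ is $E[\psi^{(p)}(U)]/p!$, see \cite{dB}. By Lagrange's formula, $\sum g_if(C_i)$ is $(-1)^p\prod C_i$ times the divided difference of $f(c)/c$. Leibniz' rule gives $(f(c)/c)^{(p)}=(-1)^pp!\,c^{-k}\cT f(c)$. Hence
\[
\sum_ig_if(C_i)=E\Bigl[U^{-k}\prod_iC_i\cdot\cT f(U)\Bigr].
\]
The choice $f=1$ shows that $U^{-k}\prod C_i$ has mean one. Reweighting the law of $U$ by this factor gives the law of $T$. Finally, $a(k)=(-1)^p$.\hfill$\Box$

\subsection{Proof of Proposition \ref{pr:mse}}\label{ap:mse}
Let $f$ be bounded, compactly supported and $\nu$-almost everywhere continuous. Then
\begin{equation}\label{eq:lln}
\frac1{\kappa nh^d}\sum_lf(D_l/h)\to\int f\dd\nu\quad\text{in probability},
\end{equation}
because the mean converges by $A_1$ and the variance is $O(1/(nh^d))$.

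In particular, $\tilde H_{ij}/(h^jm_j(K))\to C_i^j$. Intercept weights are unchanged when the columns $j\ge1$ are rescaled, so those of $\tilde H$ converge to $g$. Both estimators therefore have the form $\sum_lw_lY_l$ with
\[
w_l=\frac1{\kappa nh^d}\sum_i(g_i+o_P(1))K_{C_i}(D_l/h),
\]
where the $o_P(1)$ terms do not depend on $l$. By (\ref{eq:lln}) and $A_3$, the conditional variance is as stated. The part $\theta s^k+o(s^k)$ of $\varphi$ contributes $(-1)^p\theta\mu h^k+o_P(h^k)$ to the conditional bias.

For $\tilde r_B$ we have $\sum w_l=1$ and $\sum w_lD_l^j=0$ for $1\le j\le p$, with probability tending to one. So there is no further bias. For $\hat r_B$, integration by parts under $A_1'$ gives
\[
\tilde H_{ij}=h_i^j\bigl(m_j(K)+o(h^p)+O_P((nh^d)^{-1/2})\bigr).
\]
The terms $\theta_js^j$ then contribute $o(h^k)+O_P(h(nh^d)^{-1/2})$, which is negligible.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:low}}
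We first compute $W_*$ for general $p$. We claim that
\begin{equation}\label{eq:mellin}
\int u^zW_*\dd\nu=a(z)\prod_{j=0}^k\frac{d+j}{d+j+z},\qquad z>-d.
\end{equation}
The right side has simple poles and is $O(z^{-2})$. It therefore equals $\sum_{j=0}^kdv_j/(z+d+j)$ with $\sum v_j=0$. This is the transform of the polynomial $\sum v_ju^j$ on $[0,1]$, which vanishes at $1$ and satisfies (\ref{eq:mom}). The claim follows.

Put $\lambda=(-1)^kv_k$ and $a_0=a(-d)=(d+1)_p/p!$. The residues and the coefficient of $z^{-2}$ give
\[
v_0=\frac{a_0(d+1)_k}{k!},\qquad\lambda=\frac{a_0(d+k)(d+k+1)_p}{k!},\qquad d\,W_*'(1-)=\frac{(-1)^k(d)_{k+1}}{p!}.
\]
Setting $z=k$ gives $\mu_*$. Moreover,
\begin{equation}\label{eq:rel}
\lambda\mu_*=(1-\gamma)v_0,\qquad V_*=v_0-\lambda\mu_*=\gamma v_0,
\end{equation}
which proves (\ref{eq:star}).

Now let $p\le3$ and $F(c)=c^{-d}\int_0^cW_*\dd\nu$. Then $F(c)=\sum_jv_jd\,c^j/(d+j)$ for $c\le1$ and $F(c)=c^{-d}$ for $c\ge1$. Since $cF'=d(W_*-F)$, the function $F$ is continuously differentiable, and $F''$ jumps by $(-1)^p(d)_{k+1}/p!$ at $1$. With $\lambda'=\lambda d/(d+k)$, consider the distribution
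\[
\Delta=\cT F-v_0+\lambda'c^k\quad\text{on }(0,\infty).
\]
We show that $\Delta\ge0$.

On $(0,1)$ it vanishes. On $(1,\infty)$ it is the function $a_0c^{-d}-v_0+\lambda'c^k$, which is nondecreasing because $k\lambda'=a_0d(d+k+1)_p/p!\ge a_0d$. Its limit at $1$ is $a_0/k!$ times
\[
k!-(d+1)_k+d(d+k+1)_p=\begin{cases}0,&p=1,\\3d^2+9d,&p=2,\\8d^3+72d^2+160d,&p=3.\end{cases}
\]
For $p\le2$ there is no singular part at $1$. For $p=3$, the term $-c^3F'''/6$ contributes a point mass of size $(d)_5/36>0$. Hence $\Delta\ge0$.

Let $\psi$ be a smooth probability density supported near $1$, and let $F_\psi(c)=\int F(ct)\psi(t)\dd t$. Then $F_\psi$ is smooth and $\cT F_\psi(c)\ge v_0-\lambda'c^k\int t^k\psi(t)\dd t$. Apply Theorem \ref{th:rep} to $F_\psi(s\,\cdot)$ and let the support of $\psi$ shrink to $1$. This yields
\[
\sum_ig_iF(sC_i)\ge v_0-\lambda's^kE[T^k],\qquad s>0.
\]

Since $K$ is nonincreasing, $K=E[S^{-d}1_{[0,S]}]$ almost everywhere for some bounded positive random variable $S$. Then $\langle K_c,W_*\rangle=E[F(Sc)]$ and $m_k(K)=dE[S^k]/(d+k)$. Averaging over $s=S$ gives
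\[
\langle W,W_*\rangle\ge v_0-\lambda\mu.
\]
For $\mu=\mu_*$ the right side is $V_*$. Consequently,
\[
\|W\|_\nu^2=\|W-W_*\|_\nu^2+2\langle W,W_*\rangle-V_*\ge V_*+\|W-W_*\|_\nu^2,
\]
which is the assertion.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:seq}}
Let $U_1,U_2,\dots$ be independent with law $\nu$ on $[0,1]$. For bounded $f$ put
\[
\ell_N(f)=E\,\frac{\sum_{l\le N}K(U_l)f(U_l)}{\sum_{l\le N}K(U_l)},\qquad\ell_0=0,\qquad\ell_\infty(f)=\langle K,f\rangle.
\]
Then
\begin{equation}\label{eq:ratio}
|\ell_N(f)-\ell_\infty(f)|\le\frac{c_K\sup|f|}{N+1}.
\end{equation}
To see this, let $|f|\le1$. Let $Z$ be the ratio minus $\ell_\infty(f)$, and let $\bar K=N^{-1}\sum K(U_l)$. Then $|Z|\le2$, and $Z\bar K$ is an average of bounded centred independent variables. The identity $Z=Z\bar K+Z(1-\bar K)$ gives first $E[Z^2]=O(1/N)$ and then $E[Z]=E[Z(1-\bar K)]=O(1/N)$.

Let $f$ be continuous and piecewise continuously differentiable. If the responses are replaced by $f(D_l)$, the pilot estimator has mean
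\[
M_f(h)=\sum_N\pi_h(N)\,\ell_N(f(h\,\cdot)),\qquad h\le s_0,
\]
where $\pi_h$ is the binomial law with parameters $n$ and $L(h)$. This function is continuously differentiable. Since $\sum_N\partial_h\pi_h(N)=0$,
\[
\cT M_f(h)=\sum_N\pi_h(N)\,\ell_N((\cT f)(h\,\cdot))-\sum_Nh\,\partial_h\pi_h(N)\,(\ell_N-\ell_\infty)(f(h\,\cdot)).
\]
Here $h\,\partial_h\pi_h(N)=d\,\pi_h(N)(N-nL(h))/(1-L(h))$, and $E[(N+1)^{-2}]\le2(nL(h))^{-2}$ under $\pi_h$. By (\ref{eq:ratio}) and the Cauchy--Schwarz inequality, uniformly in $h\in[h_1,s_0]$ and in $f$,
\begin{equation}\label{eq:TM}
\cT M_f(h)=\langle K,(\cT f)(h\,\cdot)\rangle+O\bigl((nh_1^d)^{-1/2}\bigr)\sup_{s\le h}\bigl(|f(s)|+s|f'(s)|\bigr).
\end{equation}

Write $\hat r_B=\sum w_lY_l$. Theorem \ref{th:rep}, applied to the design $(h_1,\dots,h_B)$, gives $E\sum w_lf(D_l)=E[\cT M_f(T)]$. Define $\delta$ by $\mu_*\delta^2=m_2(K)E[T^2]$. For $f(s)=s^2$, (\ref{eq:TM}) shows that the bias of $\hat r_B$ is $-\theta\mu_*\delta^2(1+o(1))$. We may thus assume $\delta\le s_0$, since otherwise the bias is bounded away from zero.

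Next take $f=W_*(\cdot/\delta)$. For $p=1$ we have $\lambda\ge v_0$, so $\cT W_*(u)\ge v_0-\lambda u^2$ for all $u\ne1$. By (\ref{eq:TM}) and (\ref{eq:rel}),
\[
E\sum_lw_lW_*(D_l/\delta)\ge V_*-o(1).
\]
Since $E\sum W_*^2(D_l/\delta)=\kappa n\delta^dV_*$, the Cauchy--Schwarz inequality gives $E\sum w_l^2\ge(V_*-o(1))/(\kappa n\delta^d)$. The mean squared error is therefore at least
\[
(1-o(1))\Bigl(\theta^2\mu_*^2\delta^4+\frac{\sigma^2V_*}{\kappa n\delta^d}\Bigr)\ge(1-o(1))R_n(\Lambda_1).
\]

For the last assertion take the uniform kernel, a fixed design from Theorem \ref{th:B} and the optimal $h$. The conditional bias is bounded by a constant times $h^2$. The conditional variance is at most a constant times $1/(N+1)$, where $N$ counts the $D_l\le h_1$. So $n^\gamma$ times the conditional risk is bounded in $L^2$, and Proposition \ref{pr:mse} also holds in expectation. By Theorem \ref{th:B}, $J$ can be taken arbitrarily close to $\Lambda_1$.\hfill$\Box$

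\subsection{Proof of Theorem \ref{th:B}}
Put $\delta=B^{-1/(d+1)}$. We must show that the excess is of order $\delta^{d+2}$. For every design, $g_i=q_B(C_i)/B$ with a polynomial $q_B$ of degree at most $p$.

\paragraph{Upper bound.} Let $C_i=(i/B)^{1/(d+1)}$ and $\xi(\mathrm dc)=(d+1)c^d\dd c$ on $[0,1]$. The moments of the design differ from those of $\xi$ by $O(1/B)$. Hence $q_B=q+O(1/B)$ coefficientwise, where $\int qc^j\dd\xi$ equals $1$ for $j=0$ and $0$ for $1\le j\le p$. The function
\[
\int q(c)K_c(u)\,\xi(\mathrm dc)=(d+1)\int_u^1q(c)\dd c,\qquad u\le1,
\]
satisfies (\ref{eq:mom}), is a polynomial of degree at most $k$, and vanishes at $1$. So it is $W_*$.

Up to $O(1/B)$, $W(u)$ is a Riemann sum with mesh $1/B$ for
\[
W_*(u)=\int_{u^{d+1}}^1q(t^{1/(d+1)})\,t^{-d/(d+1)}\dd t.
\]
The supremum and the total variation of the integrand are $O(u^{-d})$. Thus $|W(u)-W_*(u)|=O(u^{-d}/B)$ on $[\delta,1]$. On $[0,\delta]$ the function $W$ is constant, so the difference there is $O(\delta)$. Integration gives $\|W-W_*\|_\nu^2=O(\delta^{d+2})$.

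As $W$ is supported in $[0,1]$, we have $\langle W,W_*\rangle=v_0-\lambda\mu$ and $|\mu-\mu_*|\le\|W-W_*\|_\nu$. Therefore
\[
J=\bigl(V_*-2\lambda(\mu-\mu_*)+\|W-W_*\|_\nu^2\bigr)\mu^{d/k}.
\]
By (\ref{eq:rel}), $2\lambda\mu_*=V_*d/k$, so the terms linear in $\mu-\mu_*$ cancel. Hence $J=\Lambda_p+O(\delta^{d+2})$.

\paragraph{Lower bound.} Take any design, scaled so that $\mu=\mu_*$. By Theorem \ref{th:low} it suffices to show $\|W-W_*\|_\nu^2\ge c\,\delta^{d+2}$. We may assume that $\|W-W_*\|_\nu$ is below a small constant depending on $p$ and $d$.

By (\ref{eq:mom}), $W_*$ has at least $p$ sign changes in $(0,1)$, and it vanishes at $1$. So $W_*'$ has $p$ simple zeros in $(0,1)$. Choose closed intervals $I_0<\dots<I_p$ in $(0,1)$ on which $W_*'$ has strictly alternating signs, and put $u_0=\min I_0$. Then $W_*'$ has no zero in $[0,u_0]$.

On each $I_j$, the function $W_*$ has positive $L^2(\nu)$ distance from the functions that are monotone in the opposite direction. So the step function $W$ has a jump in $I_j$ in the direction of $W_*$. Its jump at $C_i$ is $-g_iC_i^{-d}$. Hence $q_B$ has $p$ zeros in $[u_0,1]$. Also,
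\[
q_B(0)=\sum_ig_iq_B(C_i)=B\sum_ig_i^2\ge1.
\]
It follows that $q_B\ge2^{-p}$ on $[0,u_0/2]$.

Fix $\eta\le u_0/4$ so small that $\eta^{-d-1}\ge2^{p+2}\sup|W_*'|$. If $C_1\ge\eta\delta$, then $W$ is constant on $(0,\eta\delta)$, where $|W_*'|$ is bounded below. This gives $\|W-W_*\|_\nu^2\ge c\,\delta^{d+2}$.

If $C_1<\eta\delta$, then $W$ is nonincreasing on $(0,2C_1)$ and drops by at least $t=2^{-p}C_1^{-d}/B$ at $C_1$. By the choice of $\eta$, the oscillation of $W_*$ on this interval is at most $t/2$. So $|W-W_*|\ge t/4$ throughout $(0,C_1)$ or throughout $(C_1,2C_1)$. In both cases
\[
\|W-W_*\|_\nu^2\ge c\,C_1^{-d}B^{-2}\ge c\,\delta^{-d}B^{-2}=c\,\delta^{d+2},
\]
which completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:high}}\label{ap:high}
We use the polynomials of \cite{Bu}. Their roots also govern the extremal functions of $L^2$ inequalities for derivatives on the half-line, see \cite{Ka}. For $N\ge2$ let
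\[
\omega_j=\exp\Bigl(\frac{i\pi(2j-1-N)}{2N}\Bigr),\qquad Q(s)=\prod_{j=1}^N(s+\omega_j).
\]
The $\omega_j$ have positive real part and are closed under conjugation, so $Q$ has positive coefficients. Moreover,
\[
\omega_j^{2N}=(-1)^{N+1},\qquad s^NQ(1/s)=Q(s),\qquad|Q(iy)|^2=1+y^{2N},
\]
and $\sum_j\omega_j=1/\sin(\pi/(2N))\ge2N/\pi$.

In the right half-plane, $\log|Q|$ is the Poisson integral of its boundary values. These are even and increase with $|y|$, and the Cauchy density is symmetric and unimodal. Hence
\begin{equation}\label{eq:Q}
|Q(x+iy)|\ge Q(x),\qquad x>0.
\end{equation}

\begin{lemma}\label{le:norm}
Let $p\to\infty$, $N\sim p$, $0\le m=o(p)$ and $0\le\epsilon\to0$. Put $\alpha=2p/\pi$ and
\[
\Phi(w)=(1+\epsilon w)^{-m}\prod_{j=1}^N(1+(\epsilon+\omega_j)w)^{-1}.
\]
Then $\int_0^\infty x^{d-1}\Phi(x)\dd x\sim\Gamma(d)\alpha^{-d}$. If $u^df(u)$ is continuous on $[0,\infty)$, grows at most polynomially and has Laplace transform $s^{-d-1}\Phi(1/s)$, then $\|f\|_\nu^2\le(1+o(1))\alpha^{-d}$.
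\end{lemma}
\emph{Proof.} Expanding the logarithm gives $\Phi(t/\alpha)\to e^{-t}$ for $t>0$. For large $p$ we have $\alpha\le N$, and at least half of the $\omega_j$ have real part at least $1/2$. So $\Phi(t/\alpha)\le(1+t/(2N))^{-N/2}$, and this bound decreases in $N$. Dominated convergence gives
\begin{equation}\label{eq:int}
\int_0^\infty x^{d-1}\Phi(x)^j\dd x\sim\Gamma(d)(j\alpha)^{-d},\qquad j=1,2.
\end{equation}

Let $w=x+iy$ with $x>0$. We have
\[
\Phi(w)=\frac{(1+\epsilon w)^{-m-N}}{Q(w/(1+\epsilon w))},\qquad\operatorname{Re}\frac w{1+\epsilon w}\ge\frac x{1+\epsilon x}.
\]
Thus (\ref{eq:Q}) implies $|\Phi(w)|\le\Phi(x)$.

Now insert $u^{-d-1}=2^{d+1}\Gamma(d+1)^{-1}\int_0^\infty t^de^{-2tu}\dd t$ into $\|f\|_\nu^2=d\int(u^df)^2u^{-d-1}\dd u$. Plancherel's theorem and the substitution $w=1/s$ give, with integration by area,
\begin{align*}
\|f\|_\nu^2&=\frac{2^d}{\pi\Gamma(d)}\iint_{\operatorname{Re}s>0}\frac{(\operatorname{Re}s)^d}{|s|^{2d+2}}|\Phi(1/s)|^2
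=\frac{2^d}{\pi\Gamma(d)}\iint_{x>0}\frac{x^d|\Phi(x+iy)|^2}{x^2+y^2}\\
&\le\frac{2^d}{\Gamma(d)}\int_0^\infty x^{d-1}\Phi(x)^2\dd x.
\end{align*}
The lemma follows from (\ref{eq:int}).\hfill$\Box$

\paragraph{Lower bound.} Take $N=p$ and $m=\epsilon=0$. The function
\[
F_0(u)=\sum_j\frac{(-\omega_j)^{p-1}}{Q'(-\omega_j)}e^{-\omega_ju}
\]
has Laplace transform $s^{p-1}/Q(s)$, and $F_0(0)=1$. Since $\omega_j^{2p}=(-1)^{p+1}$, the derivative $F_0^{(k)}$ is, up to sign, the inverse Laplace transform of $1/Q$. Therefore
\[
|F_0^{(k)}|\le\frac1{2\pi}\int_{\mathbb R}(1+y^{2p})^{-1/2}\dd y\le\frac2\pi.
\]

Let $F_1(u)=d\int_0^1F_0(ut)(1-t)^{d-1}\dd t$. Then $F_1(0)=1$, $|F_1^{(k)}|\le2/\pi$, and all derivatives of $F_1$ are bounded. By the convolution theorem, $u^dF_1(u)$ has Laplace transform $\Gamma(d+1)s^{-d-1}\Phi(1/s)$.

Fix a smooth, nonincreasing, compactly supported $\zeta$ which equals $1$ near $0$. For a sufficiently large $R=R(p)$, Leibniz' rule and Lemma \ref{le:norm} show that $F=F_1\,\zeta(\cdot/R)$ satisfies
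\begin{equation}\label{eq:F}
F(0)=1,\qquad|F^{(k)}|\le1,\qquad\|F\|_\nu^2\le(1+o(1))\Gamma(d+1)^2\alpha^{-d}.
\end{equation}
Given any kernel and design, rescale so that $\mu=p!$. By (\ref{eq:def}), $\langle W,F\rangle\ge1-1/k$. Hence
\[
J\ge\frac{(1-1/k)^2(p!)^{d/k}}{\|F\|_\nu^2}\ge(1-o(1))\frac{(\alpha p/e)^d}{\Gamma(d+1)^2}.
\]

\paragraph{Construction of the kernel.} Now take
\[
N=p-\lfloor p^{9/10}\rfloor,\qquad M=p+d+1,\qquad m=M-N,\qquad\epsilon=1/\log p.
\]
Let $P_N$ be the inverse Laplace transform of $1/Q$. It is a sum of decaying exponentials with a zero of order $N-1$ at the origin. Define
\[
K^\circ(u)=\frac{u^{1-N}}{\Gamma(m)}\int_0^1P_N(ut)(1-t)^{m-1}\dd t.
\]
This function is smooth on $[0,\infty)$, has bounded derivatives, and tends to zero at infinity. The Laplace transform of $u^{M-1}K^\circ(u)$ is $G(s)=s^{-m}/Q(s)$.

We claim that for large $p$, $K^\circ$ is strictly decreasing and hence positive. The Laplace transform of $-u^M(K^\circ)'(u)$ is
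\[
sG'(s)+MG(s)=G(s)\beta(s),\qquad\beta(s)=\sum_j\frac{\omega_j}{s+\omega_j}.
\]
Fix $u>0$. By continuity there is $x>0$ with $xu=m+\sum_jz_j$, where $z_j=x/(x+\omega_j)$. Note that $|z_j|\le1$. We invert the transform along $s=x(1+iy)$, $y\in\mathbb R$.

Since $|s+\omega_j|\ge x$ and $(1+x)/2\le|x+\omega_j|\le1+x$,
\[
\beta(x)=\sum_j\frac{1+x\operatorname{Re}\omega_j}{|x+\omega_j|^2}\ge\frac{2N}{\pi(1+x)},\qquad|\beta(s)-\beta(x)|\le\frac{2N|y|}{1+x}.
\]
So $b(y)=\beta(s)/\beta(x)$ satisfies $|b(y)-1|\le\pi|y|$. The inversion formula shows that $-(K^\circ)'(u)$ is a positive multiple of $\int\psi(y)b(y)\dd y$, where
\[
\psi(y)=e^{ixuy}\frac{G(s)}{G(x)}=\frac{e^{imy}}{(1+iy)^m}\prod_j\frac{e^{iz_jy}}{1+iz_jy}.
\]

The following estimates are uniform in $u$. For $|y|\le1/2$,
\[
\log\psi(y)=-\tfrac12\Bigl(m+\sum_jz_j^2\Bigr)y^2+O(M|y|^3),
\]
and $m+\sum z_j^2$ is real and at most $M$. For large $p$ we thus have $\operatorname{Re}(\psi b)\ge\frac12e^{-My^2/2}$ on $|y|\le p^{-2/5}$. This range contributes at least $cp^{-1/2}$ to the integral. By (\ref{eq:Q}), $|\psi(y)|\le(1+y^2)^{-m/2}$ for all $y$. The remaining range therefore contributes at most
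\[
(1+p^{-4/5})^{-(m-4)/2}\int_{\mathbb R}\frac{1+\pi|y|}{(1+y^2)^2}\dd y=O\bigl(\exp(-p^{1/10}/4)\bigr)
\]
in absolute value. The integral is positive, and the claim follows.

\paragraph{Upper bound.} For smooth $K$ put
\[
\cD K(u)=\frac{u^{-d}}{p!}\bigl(u^{p+d}K(u)\bigr)^{(p)}.
\]
Applying $\cT$ to $c\mapsto K_c(u)$ gives $(\cD K)_c(u)$. Indeed, both are differential operators in $K$, and they agree on powers. Take the design $C_i=1+(i-1)\eta$, $i=1,\dots,k$, and let $\eta\to0$. For smooth $K\in\cK$, Theorem \ref{th:rep} gives $W=E[(\cD K)_T]\to\cD K$ uniformly and with bounded supports, and $\mu\to m_k(K)$. For a kernel that is not normalised, the limit of $J$ is thus
\begin{equation}\label{eq:conf}
\frac{\|\cD K\|_\nu^2}{m_0(K)^2}\Bigl(\frac{m_k(K)}{m_0(K)}\Bigr)^{d/k}.
\end{equation}

Let $K(u)=e^{-\epsilon u}K^\circ(u)$. It is positive and decreasing, and all its derivatives decay exponentially. The truncations $K\zeta(\cdot/R)$ belong to $\cK$ after normalisation, and their values of (\ref{eq:conf}) converge to that of $K$ as $R\to\infty$. It remains to evaluate (\ref{eq:conf}) for $K$.

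The Laplace transform of $u^{p+d}K(u)$ is $G(s+\epsilon)=s^{-M}\Phi(1/s)$. So $p!\,u^d\cD K(u)$ has transform $s^{-d-1}\Phi(1/s)$, and Lemma \ref{le:norm} gives
\[
\|\cD K\|_\nu^2\le(1+o(1))\frac{\alpha^{-d}}{(p!)^2}.
\]
Using $u^{-k}=\int_0^\infty s^pe^{-su}\dd s/p!$, we also obtain
\[
m_0(K)=\frac d{p!}\int_0^\infty x^{d-1}\Phi(x)\dd x\sim\frac{\Gamma(d+1)}{p!\,\alpha^d},\qquad m_k(K)=d\,G(\epsilon)\le d\,\epsilon^{-m}.
\]
Since $m\log(1/\epsilon)=o(p)$, we have $(m_k(K)/m_0(K))^{1/k}\le(1+o(1))p/e$. Hence (\ref{eq:conf}) is at most $(1+o(1))(\alpha p/e)^d/\Gamma(d+1)^2$, which matches the lower bound.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:mm}}
Fix $p$, a kernel and a design, and let $w_l$ be the weights of $\tilde r_B$ from Section \ref{ap:mse}. With probability tending to one they reproduce polynomials of degree $p$. The conditional bias is then $h^k\sum_lw_lf(D_l/h)$, where $h^kf(u)$ is the Taylor remainder of $\varphi$ at $hu$.

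All these $f$ satisfy $f(0)=\dots=f^{(p)}(0)=0$ and $|f^{(k)}|\le\theta k!$. They form a totally bounded set in the supremum norm on any compact interval. As $\sum|w_l|=O_P(1)$, the convergence $\sum w_lf(D_l/h)\to\langle W,f\rangle$ given by (\ref{eq:lln}) is uniform over this set. By (\ref{eq:def}), $|\langle W,f\rangle|\le\theta\mu$. The variance expansion is also uniform over $\mathcal F_k$. With the optimal $h$ we obtain
\[
\mathcal R_n(\tilde r_B)\le(1+o_P(1))R_n(J(K,C)).
\]

For the lower bound we use a one-dimensional subfamily, as in \cite{DL}. With $F$ from (\ref{eq:F}), the operators
\[
r_t(x)=tF(\|x-\chi\|/h),\qquad|t|\le A=\theta k!\,h^k,
\]
belong to $\mathcal F_k$, and $r_t(\chi)=t$. Given the curves, the Fisher information for $t$ is $I=\sigma^{-2}\sum_lF^2(D_l/h)$. Under the prior density $A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$, the van Trees inequality bounds the Bayes risk of any estimator from below by $(I+\pi^2/A^2)^{-1}$, see \cite{GL}. This bound depends only on the $D_l$, so it also holds conditionally on them.

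By (\ref{eq:lln}), $I=(1+o_P(1))\kappa nh^d\|F\|_\nu^2/\sigma^2$. Optimising over $h$ gives
\[
\inf_{\bar r}\mathcal R_n(\bar r)\ge(1-o_P(1))R_n(J_F),\qquad J_F=\frac{c_\gamma^{-2/\gamma}(k!/\pi)^{d/k}}{\|F\|_\nu^2}.
\]
As $p\to\infty$ we have $c_\gamma\to1$, so (\ref{eq:F}) yields $J_F\ge(1-o(1))(\alpha p/e)^d/\Gamma(d+1)^2$. By Theorem \ref{th:high}, for all large $p$ there are $K\in\cK$ and a design with $B=p+1$ such that $J(K,C)\le(1+\eta/2)J_F$. Since $R_n(J)/R_n(J_F)=(J/J_F)^\gamma$ and $\gamma<1$, the theorem follows.\hfill$\Box$

\end{document}
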